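# Sharp bounds on the estimation entropy of smooth systems under disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The estimation entropy of a nonlinear system under disturbances is bounded in the setting of Chong, where one approximating set must serve every disturbance. Let $H$ be the worst-case growth rate of products of singular values of the linearization, shifted by the prescribed convergence rate. For $C^\infty$ systems on $\mathbb R^n$ with bounded derivatives, whose initial set is a polytope or a $C^2$ domain, we show that the asymptotic estimation entropy is at most $\max\{1,(n-1)/2\}H$. No stability is assumed, and the constant is optimal in every dimension. If the reachable set is bounded and the disturbance includes an additive term ranging over a ball, the entropy is at least $H$ for all but countably many radii. Under these conditions it equals $H$ for $n\le3$, while equality can fail for every $n\ge4$. Upper bounds for finite smoothness and for the practical estimation entropy are also given.

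## I. Introduction

Entropy counts the information needed to keep track of a dynamical system. In control theory it describes the data rates required for invariance and stabilization [2], [3], and for state estimation [4], [5].

Chong [1] extended the estimation entropy of Liberzon and Mitra [5] to nonlinear systems under disturbances. The main upper bound of [1] is $n(\bar\mu+\alpha)^+$, where $\alpha$ is the prescribed convergence rate and $\bar\mu$ bounds a matrix measure of the Jacobian. The lower bounds use the infimum of its trace. Recent bounds for time-varying systems [6] have a similar form. It was suggested in [1] that singular value methods could do better.

Such methods are well developed without disturbances. Kozlovski [7] gave an integral formula for the topological entropy of $C^\infty$ maps. Kawan [8] bounded the estimation entropy from below by Lyapunov exponents, using Thieullen's volume estimates along almost every orbit. The restoration entropy of Matveev and Pogromsky is given exactly by singular values [9], [10]. For switched linear systems, Berger and Jungers [11] expressed the worst-case topological entropy through joint spectral radii of exterior powers. Sibai and Mitra [12] treat uncertain inputs with a different entropy, whose approximating functions also account for the input.

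These results do not settle the problem in [1], where the approximating set is chosen *before* the disturbance. The set must meet the tube of nearby solutions around every trajectory, for every disturbance, and these tubes can be curved.

In this paper, we obtain the following results in terms of the singular value growth rate $H$ defined in Section III.

- For $C^\infty$ systems with bounded derivatives and a regular initial set, such as a polytope or a $C^2$ domain, the asymptotic estimation entropy is at most $\max\{1,(n-1)/2\}H$. A weaker bound, which still improves on [1], needs only two bounded derivatives and a compact convex initial set (Theorem 1).
- Suppose also that the reachable set is bounded and that the disturbance includes an additive term ranging over a ball. For $C^\infty$ systems with $n\le3$ and a regular initial set, the entropy then equals $H$ for all but countably many radii (Theorem 2 and Corollary 1).
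- For each $n\ge4$, polynomial systems come arbitrarily close to the factor $(n-1)/2$. Hence the singular value formula for restoration entropy is not an upper bound in these dimensions (Theorem 3).

The main new step is a lower bound on the volume of *every* tube (Lemma 2). It uses a slicing argument suggested by Yorke's bound on periods [13]. Singular values of linearized orbit equations, which enter this step, also appear in recent work on symbolic extensions [14]. We further use Taylor approximation at small scales as in Yomdin [15], random hitting sets as in Haussler and Welzl [16], nearest-point projection onto convex sets as in Dudley [17], and approximation of Lyapunov exponents by periodic orbits, cf. Kalinin [18].

Sections II–IV give the notation, the problem and the entropy notions. Section V constructs small approximating sets. The bounds are stated in Section VI and their sharpness in Section VII. Section VIII concludes, and the Appendix contains the proofs.

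## II. Preliminaries

### A. Notation

- $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the operator norm of a linear or multilinear map. Using the infinity norm of [1] in the definitions below changes only constants in the proofs.
- $B(x,\delta)$ is a closed ball, $s^+=\max\{s,0\}$, and $\#S$ is the cardinality of $S$. Logarithms are natural, and $D$ denotes differentiation in the state.
- A continuous $\beta:\mathbb R_{\ge0}^2\to\mathbb R_{\ge0}$ is of class $\mathcal{KL}$ if $\beta(\cdot,t)$ increases strictly from $0$ and $\beta(s,\cdot)$ is nonincreasing with limit $0$. It has *rate* $\alpha\ge0$ if $t^{-1}\log\beta(s,t)\to-\alpha$ for each $s>0$. Thus $se^{-\alpha t}$ has rate $\alpha>0$, and $s/(1+t)$ has rate $0$.

### B. Singular values

For a linear map $A$ into $\mathbb R^m$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, we have $\|\wedge^kA\|=\sigma_1\cdots\sigma_k$, with $\|\wedge^0A\|=1$. Put
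$$\omega(A)=\prod_i\max\{1,\sigma_i\}=\max_k\|\wedge^kA\|.$$
Submultiplicativity of norms and Weyl's inequality give
$$\omega(AA')\le\omega(A)\omega(A'),\qquad \omega(A+A')\le(1+\|A'\|)^m\omega(A).\tag{1}$$

## III. Problem formulation

We study the system
$$\dot x=f(x,d),\qquad x(0)\in K,\tag{2}$$
where $K\subset\mathbb R^n$ is compact and nonempty. The disturbance belongs to the set $\mathcal D$ of measurable, locally essentially bounded signals with values in a closed set $\mathbb D\subset\mathbb R^{n_d}$. Solutions are written $\phi(t,x,d)$, and $\mathcal R$ is the set of states reachable from $K$.

**Assumption 1.** For some $r\in\{2,3,\dots,\infty\}$, the map $f$ and its $x$-derivatives up to order $r$ are continuous on $\mathbb R^n\times\mathbb D$. Each of these derivatives of order at least one is bounded.

If $\mathbb D$ is compact and $\mathcal R$ is bounded, the boundedness requirement is automatic after cutting off $f$ outside a neighbourhood of $\overline{\mathcal R}$. This changes none of the quantities below.

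We call $K$ *regular* if it is a finite union of sets $\Psi(\Delta)$, where $\Delta$ is an $n$-dimensional compact convex polytope and $\Psi$ is a $C^2$ diffeomorphism of $\mathbb R^n$. Full-dimensional polytopes and compact domains with $C^2$ boundary are regular.

Our aim is to bound the entropy by the exponents
$$\Lambda_k=\lim_{t\to\infty}\frac1t\log\sup_{x\in\mathcal R,\ d\in\mathcal D}\|\wedge^kD\phi(t,x,d)\|,\qquad 0\le k\le n.$$
By subadditivity, the limit exists and equals the infimum over $t>0$. For $\alpha\ge0$, and with $1/\infty=0$, define
$$\chi(\alpha)=(\Lambda_1+\alpha)^+,\qquad \gamma_r=(n-3)^+\Big(\frac12-\frac1r\Big),$$
$$H_r(\alpha)=\max_{0\le k\le n}\Big\{\Lambda_k+k\alpha+\frac{n-k}{r}\chi(\alpha)\Big\}.$$
We write $H(\alpha)=H_\infty(\alpha)=\max_k(\Lambda_k+k\alpha)$. Note that $\chi\le H$.

## IV. Estimation entropy

The following definitions are from [1].

**Definition 1.** Let $T,\varepsilon>0$ and $\beta\in\mathcal{KL}$. A set $S\subset K$ is

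- *$(T,\beta,K,\varepsilon)$-asymptotically approximating* if for all $x\in K$ and $d\in\mathcal D$, some $y\in S$ satisfies
$$|\phi(t,x,d)-\phi(t,y,d)|<\beta(|x-y|+\varepsilon,t),\qquad t\in[0,T];\tag{3}$$
- *$(T,\beta,K,\varepsilon)$-practically approximating* if for all $x\in K$ and $d,d'\in\mathcal D$, some $y\in S$ satisfies
$$|\phi(t,x,d)-\phi(t,y,d')|<\beta(|x-y|+\varepsilon,t)+\varepsilon,\qquad t\in[0,T].\tag{4}$$

**Definition 2.** Let $s_a$ and $s_p$ be the least cardinalities of such sets, or $\infty$ if there is no finite one. The asymptotic and practical estimation entropies are
$$h_a(\beta,K)=\lim_{\varepsilon\to0}\limsup_{T\to\infty}\frac{\log s_a}T,\qquad h_{\varepsilon p}(\beta,K,\varepsilon)=\limsup_{T\to\infty}\frac{\log s_p}T.$$

When (3) holds, we say that $y$ *serves* $(x,d)$. The error is then at most $\bar\beta(t):=\beta(\operatorname{diam}K+\varepsilon,t)$.

**Remark 1.** Under the incremental stability hypotheses of [1, Theorem 1(i), (ii), (iv)], any single point is an approximating set, so the corresponding entropies vanish. The covering argument of [1], [5] gives $n(\bar\mu+\alpha)^+$ without stability when $\bar\mu$ is a global bound. This is the estimate that we improve, and we assume no stability.

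## V. Existence of small approximating sets

We begin with two volume estimates.

**Lemma 1 (sublevel sets).** Let $F$ be a $C^2$ map from the unit ball of $\mathbb R^{m+q}$ to $\mathbb R^m$, with $F(0)=0$ and $\|D^2F\|\le1$. For $0<\theta\le1$, the connected component of $0$ in $\{|F|\le\theta^2\}$ has volume at least
$$c(m,q)\,\theta^{2m+(q-1)^+}/\omega(DF(0)).$$

**Lemma 2 (volume of a tube).** Let $g_0,\dots,g_{N-1}$ be $C^2$ diffeomorphisms of $\mathbb R^n$ fixing $0$. Put $G_0=\mathrm{id}$ and $G_{j+1}=g_j\circ G_j$. Suppose that $\|Dg_j\|\le l_j$ and $\|D^2g_j\|\le\kappa_j$ on the unit ball, where $0<\kappa_j\le1\le l_j$. Let $\theta\in(0,1]$ satisfy
$$\theta^2\kappa_j\prod_{i>j}l_i\le1\quad\text{for all }j.\tag{5}$$
For a linear subspace $V\subset\mathbb R^n$, let $W$ be the connected component of $0$ in $\{v\in V:|G_j(v)|\le1,\ 0\le j\le N\}$. Then
$$\operatorname{vol}_V(W)\ge c(n,N)\,\theta^{(n-3)^+}\Big/\prod_j\omega(Dg_j(0)).$$

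In particular, for $n\le3$ the nonlinear terms cost only a constant factor.

We apply this to (2) under Assumption 1 with a finite $r$. Fix $\alpha\ge0$ and $N\ge1$, and write $T=NL$. The number $N$ of blocks stays fixed while their length $L$ grows. By Gronwall's inequality for the variational equations, there is $b>\alpha$, independent of $N$ and $L\ge1$, such that
$$\|D^k\phi(t,x,d)\|\le e^{(b-\alpha)L},\qquad 1\le k\le r,\quad 0\le t\le L.\tag{6}$$

For $(x,d)\in K\times\mathcal D$, let $x_j=\phi(jL,x,d)$, and let $\phi_j$ be the solution map from time $jL$ to time $(j+1)L$. Define
$$A_j=e^{\alpha L}D\phi_j(x_j),\qquad a_j=\max\{1,\|A_j\|\},\qquad P_j=a_j\cdots a_{N-1},\qquad P_N=1,$$
$$\eta=e^{-2bL},\qquad R_j=\eta e^{-\alpha jL}P_j^{-1/r}.$$
The tubes around this trajectory are
$$\mathcal T_i(x,d)=\{y\in K:|\phi(jL,y,d)-x_j|\le iR_j,\ 0\le j\le N\}.$$
In the next two lemmas, constants do not depend on $L$, $x$ or $d$.

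**Lemma 3 (one measure for all tubes).** Suppose that $K$ is regular, or that $K$ is convex and $r=2$. There is a probability measure $\nu$ on $K$ such that, for all large $L$ and all $(x,d)$,
$$\nu(\mathcal T_{n+1}(x,d))\ge c\,\eta^n\Big/\prod_{j=0}^{N-1}a_j^{\gamma_r+n/r}\,\omega(a_j^{-1/r}A_j).\tag{7}$$

**Lemma 4 (sampling).** Let $L$ be large. Suppose a probability measure on $K$ gives mass at least $\lambda>0$ to every $\mathcal T_{n+1}(x,d)$. Then there is $S\subset K$ with $\#S\le CT/\lambda$ such that, for every $(x,d)$, some $y\in S$ satisfies
$$|\phi(t,x,d)-\phi(t,y,d)|\le(n+2)e^{-bL}e^{-\alpha t},\qquad t\in[0,T].\tag{8}$$

## VI. Estimation entropy bounds

**Theorem 1 (Upper bounds).** Let (2) satisfy Assumption 1, with $K$ convex or regular. Let $\bar H$ be either applicable function:
$$\bar H=H_2\ \ (K\text{ convex}),\qquad\quad \bar H=H_r+\gamma_r\chi\ \ (K\text{ regular}).$$

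(i) If $\beta$ has rate $\alpha$, then $h_a(\beta,K)\le\bar H(\alpha)$. In particular, if $r=\infty$ and $K$ is regular,
$$h_a(\beta,K)\le H(\alpha)+\frac{(n-3)^+}2\chi(\alpha)\le\max\Big\{1,\frac{n-1}2\Big\}H(\alpha).\tag{9}$$

(ii) Let $\beta\in\mathcal{KL}$ and $\varepsilon>0$. If $K$ itself is $(T,\beta,K,\varepsilon)$-practically approximating for every $T$, then $h_{\varepsilon p}(\beta,K,\varepsilon')\le\bar H(0)$ for every $\varepsilon'>\varepsilon$.

The hypothesis in (ii) follows from that of [1, Lemma 1], and it is necessary for $s_p(T,\beta,K,\varepsilon)$ to be finite.

To compare with [1], let $\bar\mu$ bound a matrix measure of $Df$ on $\mathcal R\times\mathbb D$. Then $\Lambda_k\le k\Lambda_1\le k\bar\mu$, so
$$H_2(\alpha)\le n\chi(\alpha)\le n(\bar\mu+\alpha)^+.$$
The first inequality is strict unless $\chi(\alpha)=0$ or $\Lambda_n=n\Lambda_1$. For computation, $\Lambda_k$ is at most the supremum over $\mathcal R\times\mathbb D$ of the sum of the $k$ largest eigenvalues of $(Df+Df^\top)/2$.

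For the lower bound, we let the disturbance act in every direction. Consider
$$\dot x=f(x,d)+w,\qquad |w|\le\rho,\tag{10}$$
as a system of the form (2) with disturbance $(d,w)$. Its quantities carry the superscript $\rho$.

**Theorem 2 (Lower bound).** Let Assumption 1 hold, let $K$ be the closure of its interior, and let $\beta$ have rate $\alpha$. If $0\le\rho'<\rho$ and $\mathcal R^{\rho'}$ is bounded, then
$$h_a^\rho(\beta,K)\ge H^{\rho'}(\alpha).$$

**Corollary 1.** Let Assumption 1 hold with $r=\infty$, let $K$ be regular, and let $\mathcal R^{\rho_0}$ be bounded for some $\rho_0>0$. Let $\beta$ have rate $\alpha$.

(i) For all $\rho\in(0,\rho_0]$ outside a countable set that does not depend on $\beta$,
$$H^\rho(\alpha)\le h_a^\rho(\beta,K)\le\max\Big\{1,\frac{n-1}2\Big\}H^\rho(\alpha).$$
For these $\rho$ and $n\le3$, therefore,
$$h_a^\rho(\beta,K)=\max_{0\le k\le n}(\Lambda_k^\rho+k\alpha).\tag{11}$$

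(ii) If $n\le3$ and $K$ is forward invariant for (10) with $\rho=\rho_0$, then $h_a^\rho(\beta,K)\to H^0(\alpha)$ as $\rho\downarrow0$.

When $f$ does not depend on $d$, the limit $H^0(0)$ in (ii) is the restoration entropy of $\dot x=f(x)$ on $K$, by the singular value formula of [9].

**Example.** For $\dot x=x-x^3+w$ on $K=[-2,2]$ we have $\Lambda_1^\rho=1$. Theorems 1 and 2 give $h_a^\rho=1+\alpha$ for every $\rho>0$, although the infimum of the trace is negative.

**Remark 2.** The term $k=n$ of $H(\alpha)$ is already at least $n\alpha+\inf\operatorname{tr}Df$, the usual volume bound [5]. The larger lower bound in [1, Theorem 2(ii)] cannot hold as stated. For $\dot x=x$ it reads $h_a\ge2+\alpha$, whereas a uniform grid gives $h_a\le1+\alpha$.

## VII. Sharpness of the bounds

Theorem 1 exceeds $H$ by one term due to the dimension and one due to finite smoothness. Both are needed.

**Theorem 3.**

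(i) Let $n\ge4$, $\alpha\ge0$ and $\delta>0$. There is a polynomial system with compact $\mathbb D$ and $K=[-1,1]^n$ such that, for every $\rho\ge0$ and every $\beta$ of rate $\alpha$, the set $\mathcal R^\rho$ is bounded and
$$H^\rho(\alpha)=1+\alpha,\qquad h_a^\rho(\beta,K)\ge\Big(\frac{n-1}2-\delta\Big)H^\rho(\alpha).$$

(ii) For every finite $r\ge2$, there is a planar system satisfying Assumption 1, with $K=[-1,1]^2$ and an unbounded reachable set, such that $H(0)=1$ and
$$1+\frac1{6r+8}\le h_a(\beta,K)\le1+\frac1r$$
for every $\beta$ of rate $0$.

Together with Corollary 1, part (i) shows that the constant in (9) is optimal for every $n$, and that (11) holds in general exactly when $n\le3$. Part (ii) shows that the smoothness term has the correct order in $r$.

## VIII. Conclusions and future work

For $C^\infty$ systems with bounded derivatives and regular initial sets, we have found the best constant relating the asymptotic estimation entropy to singular value growth. Under the conditions of Corollary 1, this determines the entropy in dimensions one to three. We have not determined the entropy at the exceptional radii, the best constants for finite $r$, or a matching lower bound for the practical entropy. Our approximating sets come from random sampling, and an explicit construction would be useful for estimator design.

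## Appendix

The positive constants $c$ and $C$ may change from line to line.

### A. Proof of Lemma 1

After orthogonal changes of coordinates, $z=(z',z'')\in\mathbb R^m\times\mathbb R^q$ and $F(z)=\Sigma z'+E(z)$. Here $\Sigma=\operatorname{diag}(s_1,\dots,s_m)$ with $s_1\ge\dots\ge s_m\ge0$, while $|E(z)|\le|z|^2/2$ and $\|DE(z)\|\le|z|$. Write $\omega=\omega(\Sigma)$.

If $s_m\le\theta$, the sublevel set contains the box
$$|z_i|\le c\theta^2/\max\{1,s_i\}\quad(i<m),\qquad |z_i|\le c\theta\quad(i\ge m).$$
Its volume is at least $c\theta^{2m+q-1}/\omega$, which suffices.

Otherwise put $s=\min\{1,s_m\}\ge\theta$. For $|z''|\le s/4$ and $|y|\le\theta^2/8$, the map $z'\mapsto\Sigma^{-1}(y-E(z',z''))$ is a contraction of $B(0,s/4)$ into itself. Its fixed point solves $F(z',z'')=y$ and depends continuously on $(y,z'')$. These solutions form a connected set containing $0$, on which
$$|\det D_{z'}F|\le2^ms_1\cdots s_m\le2^ms\omega.$$
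By Fubini's theorem, the set has volume at least $c\,s^{q-1}\theta^{2m}/\omega$. Finally, $s^{q-1}\ge\theta^{(q-1)^+}$. ∎

### B. Proof of Lemma 2

We find many approximate orbits and project them to their initial points.

*Step 1: approximate orbits.* Suppose that
$$|z_j|\le\tfrac12\quad(j\le N),\qquad |z_{j+1}-g_j(z_j)|\le\frac{\theta^2\kappa_j}{2N}\quad(j<N).\tag{12}$$
Induction and (5) give
$$|G_j(z_0)-z_j|\le\sum_{i<j}\frac{\theta^2\kappa_i}{2N}\,l_{i+1}\cdots l_{j-1}\le\frac12.$$
Thus (12) implies $|G_j(z_0)|\le1$ for all $j$.

*Step 2: base points.* Let $p=\dim V$. The case $p=0$, with counting measure, is trivial. Put $k=2$ if $p=n\ge2$, and $k=1$ otherwise. Then $q=p-k\ge0$ satisfies $(q-1)^+\le(n-3)^+$.

Let $Z=V\times(\mathbb R^n)^N$ and $G=(G_0,\dots,G_N):V\to Z$. Set $\vartheta=\theta/(20N)$. There are at least $c\vartheta^{-2}$ numbers $s>0$ with $s^2\in3\vartheta^2\mathbb Z\cap[1/32,1/16]$. For each, let $\Omega_s$ be the component of $0$ in $\{v\in V:|G(v)|<s\}$. It is bounded, its closure lies in $W$, and $|G|=s$ on its boundary.

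If $k=1$, choose one boundary point of $\Omega_s$ as a base point, and put $\psi_s(z)=|z|^2$.

If $k=2$, let $O$ be the unbounded component of $\mathbb R^n\setminus\overline{\Omega_s}$. Then $\partial O\subset\partial\Omega_s$. The closed sets $\overline O$ and $\mathbb R^n\setminus O$ are connected, the latter being $\overline{\Omega_s}$ with the other complementary components attached. Two closed connected sets that cover $\mathbb R^n$ have connected intersection (unicoherence, [19, §57]). Hence $\partial O$ is connected.

Choose a signed coordinate function $\lambda_s$ on $Z$ such that $\lambda_s\circ G\ge s/\sqrt{n(N+1)}$ at some point of $\partial O$. The zero set of $\lambda_s\circ G$ is the preimage of a hyperplane under a homeomorphism $G_j$. It is connected, contains $0$, and is unbounded because $n\ge2$. It therefore meets $\partial O$. Consequently $\lambda_s\circ G$ takes every value in $[0,s/\sqrt{n(N+1)}]$ on $\partial O$. Choose one base point for each such value in $3\vartheta^2\mathbb Z$, and put $\psi_s(z)=(|z|^2,\lambda_s(z))$.

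In both cases there are at least $c\vartheta^{-2k}$ base points in total, all in $W$.

*Step 3: volume near a base point.* For a base point $\bar v$ belonging to $s$, let $\bar z=G(\bar v)$ and
$$F(z)=\Big(\big(\kappa_j^{-1}(z_{j+1}-g_j(z_j))\big)_{j<N},\ \psi_s(z)-\psi_s(\bar z)\Big)\in\mathbb R^{nN+k}.$$
Then $F(\bar z)=0$ and $\|D^2F\|\le C$ on $B(\bar z,1/4)$. With the factors $\kappa_j^{-1}$ removed, $DF(\bar z)$ is within distance $C$ of the map $z\mapsto((-Dg_j(0)z_j)_{j<N},0)$. By (1),
$$\omega(DF(\bar z))\le C\prod_j\kappa_j^{-n}\omega(Dg_j(0)).$$
Apply Lemma 1 to $\zeta\mapsto F(\bar z+c\zeta)$ with $c$ small. It gives a compact connected set $X_{\bar v}\subset B(\bar z,1/4)$, containing $\bar z$, on which $|F|\le\vartheta^2$, with
$$\operatorname{vol}X_{\bar v}\ge c\,\vartheta^{2nN+2k+(n-3)^+}\prod_j\frac{\kappa_j^n}{\omega(Dg_j(0))}.\tag{13}$$

*Step 4: projection.* The sets $X_{\bar v}$ are disjoint. Those with different $s$ are separated by the value of $|z|^2$, and those with the same $s$ by the value of $\lambda_s$.

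Their points satisfy (12). The image of $X_{\bar v}$ under $z\mapsto z_0$ is connected and contains $\bar v$, so it lies in $W$ by Step 1. Also, given $z_j$, the coordinate $z_{j+1}$ lies in $B(g_j(z_j),\vartheta^2\kappa_j)$. Fubini's theorem gives
$$\sum_{\bar v}\operatorname{vol}X_{\bar v}\le C\operatorname{vol}_V(W)\prod_j(\vartheta^2\kappa_j)^n.$$
Combining this with (13) and the number of base points proves the lemma. ∎

### C. Proof of Lemma 3

Fix $(x,d)$. For $y\in\mathcal T_n(x,d)$, let $y_j=\phi(jL,y,d)$ and
$$g_j(v)=R_{j+1}^{-1}\big(\phi_j(y_j+R_jv)-y_{j+1}\big).$$
We have $R_j/R_{j+1}=e^{\alpha L}a_j^{-1/r}$. By (6), for $|v|\le1$ and large $L$,
$$\|Dg_j(v)-a_j^{-1/r}A_j\|\le(n+1)\eta e^{bL}\le1,\qquad\|D^2g_j(v)\|\le e^{bL}R_j\le P_j^{-1/r}.$$
Thus the hypotheses of Lemma 2 hold with
$$l_j=2a_j^{1-1/r},\qquad\kappa_j=P_j^{-1/r},\qquad\theta=2^{-N/2}P_0^{1/r-1/2}.$$
Indeed, the left side of (5) is at most $(P_j/P_0)^{1-2/r}\le1$. By (1), it suffices to prove that
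$$\nu(\mathcal T_{n+1}(x,d))\ge cR_0^n\theta^{(n-3)^+}\Big/\prod_{j=0}^{N-1}\omega(Dg_j(0))\tag{14}$$
for some such $y$.

*Regular $K$.* For every face of every polytope $\Delta$, including $\Delta$ itself and its vertices, push forward the Lebesgue measure of the face by $\Psi$. Let $\nu$ be the normalized sum.

Suppose $u$ lies in a face $\Delta'$ of codimension $i$ and $y=\Psi(u)\in\mathcal T_i(x,d)$. This holds initially with $i=0$ and $y=x$. Precede the maps $g_j$ by
$$g_{-1}(v)=R_0^{-1}(\Psi(u+R_0v)-y).$$
On the unit ball, $\|Dg_{-1}\|\le C$ and $\|D^2g_{-1}\|\le CR_0\le P_0^{-1/r}$. So (5) still holds with $\kappa_{-1}=P_0^{-1/r}$. Apply Lemma 2 with $V$ parallel to $\Delta'$.

If $u+R_0W\subset\Delta'$, its image under $\Psi$ lies in $\mathcal T_{i+1}(x,d)$. Since $R_0^{n-i}\ge R_0^n$, (14) follows. Otherwise the connected set $u+R_0W$ meets the relative boundary of $\Delta'$. This gives a point $u'$ in a face of codimension $i+1$ with $\Psi(u')\in\mathcal T_{i+1}(x,d)$, and we repeat. The process stops at the latest at a vertex, where $i=n$.

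*Convex $K$ and $r=2$.* Let $\Pi$ be the nearest-point projection onto $K$. Let $\nu$ be the image under $\Pi$ of normalized Lebesgue measure on $K+B(0,1)$.

Take $y=x$, note that $\theta=2^{-N/2}$, and define the ellipsoid
$$E=R_0\Big\{v:\sum_{j=0}^N|DG_j(0)v|^2\le\frac{\theta^2}{4N}\Big\}.$$
For $R_0v\in E$, the points $z_j=DG_j(0)v$ satisfy (12). Hence $(x+E)\cap K\subset\mathcal T_1(x,d)$. Lemma 2, applied to the linear maps $Dg_j(0)$, shows that $\operatorname{vol}E$ is at least the right side of (14). It remains to prove $\nu(x+E)\ge c\operatorname{vol}E$.

Since $\|DG_j(0)\|\le2^N\eta/R_0$, we have $B(0,R_0^2)\subset E\subset B(0,R_0)$ for large $L$. Thus $E=\{|v|_Q\le R_0\}$, where $|v|_Q^2=v^\top Qv$ and $I\preceq Q\preceq R_0^{-2}I$. Define the Lipschitz map
$$\Theta(u)=\Pi u+Q^{-1}(u-\Pi u).$$
The map $\Pi$ is the 1-Lipschitz gradient of a convex function. So, almost everywhere, $J=D\Pi$ is symmetric with $0\preceq J\preceq I$. If $J$ is invertible and $Y=J^{-1}-I\succeq0$, then
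$$0\le\det D\Theta=\det J\,\det(I+Y^{1/2}Q^{-1}Y^{1/2})\le\det J\,\det(I+Y)=1.$$
By continuity in $J$, the same bounds hold for singular $J$. Hence $\Theta$ does not increase volume.

Given $z\in x+E$, let $z^*$ be its nearest point in $K$ for the norm $|\cdot|_Q$. As $x\in K$, both $|z^*-x|_Q$ and $|z-z^*|_Q$ are at most $R_0$. The vector $Q(z-z^*)$ lies in the normal cone of $K$ at $z^*$ and has length at most $1$. So $u=z^*+Q(z-z^*)$ lies in $K+B(0,1)$, with $\Pi u=z^*\in x+E$ and $\Theta(u)=z$. Therefore $\Theta$ maps $\Pi^{-1}(x+E)\cap(K+B(0,1))$ onto a set containing $x+E$. This proves the claim. ∎

### D. Proof of Lemma 4

Put $\zeta=\eta^2e^{-2bT}$. To each $(x,d)$ associate the data consisting of $x$ and the derivatives $D^k\phi_j(x_j)$, for $1\le k<r$ and $0\le j<N$. The number of entries is independent of $L$, and each is at most $Ce^{bL}$. We can therefore divide $K\times\mathcal D$ into at most $e^{CT}$ classes, within which each of these data varies by at most $\zeta$.

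Choose one representative of each class, and sample $m$ points independently from the given measure. The probability of missing the tube of some representative is at most $e^{CT-m\lambda}$. Hence a set $S$ of at most $C'T/\lambda$ points meets all these tubes.

Fix $(x,d)$, mark the quantities of its representative by primes, and take $y\in S\cap\mathcal T_{n+1}(x',d')$. Put
$$v_j=\phi(jL,y,d)-x_j,\qquad v_j'=\phi(jL,y,d')-x_j',\qquad E_j=e^{\alpha jL}|v_j-v_j'|.$$
Then $v_{j+1}=h_j(v_j)$ with $h_j(v)=\phi_j(x_j+v)-x_{j+1}$, and likewise with primes. Since $|v_j'|\le(n+1)R_j'$, Taylor's theorem and (6) give
$$e^{\alpha(j+1)L}|h_j(v_j')-h_j'(v_j')|\le2\zeta e^{\alpha T}+Ce^{bL}\eta^r/P_j'.$$
If $E_j\le\eta$, then on the segment from $v_j$ to $v_j'$,
$$e^{\alpha L}\|Dh_j\|\le a_j'+e^{\alpha L}\zeta+(n+2)\eta e^{bL}\le2a_j'.$$
Using $P_0'\le e^{bT}$, we obtain $P_0'E_0\le\eta^2$ and
$$P_{j+1}'E_{j+1}\le2P_j'E_j+Ce^{bL}\eta^2.$$
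As $N$ is fixed, induction gives $E_j\le Ce^{bL}\eta^2\le\eta$ for all $j\le N$ and large $L$. Thus $|v_j|\le(n+2)\eta e^{-\alpha jL}$. Applying (6) within each block gives (8). ∎

### E. Proof of Theorem 1

Let $r$ be finite, with $r=2$ in the convex case. Since $x_j\in\mathcal R$, we have, uniformly as $L\to\infty$, that $a_j\le e^{L(\chi(\alpha)+o(1))}$ and
$$a_j^{n/r}\omega(a_j^{-1/r}A_j)=\max_k a_j^{(n-k)/r}\|\wedge^kA_j\|\le e^{L(H_r(\alpha)+o(1))}.$$
Lemmas 3 and 4 therefore give sets $S_T$ satisfying (8), with
$$\limsup_{T\to\infty}\frac1T\log\#S_T\le\bar H(\alpha)+\frac{2nb}N.\tag{15}$$

*Proof of (i).* For $\alpha'>\alpha$ and $\varepsilon>0$, there is $c>0$ with $\beta(\varepsilon,t)\ge ce^{-\alpha't}$ for all $t$. The sets constructed with $\alpha'$ are thus asymptotically approximating for large $T$. Let $N\to\infty$ in (15), and then $\alpha'\downarrow\alpha$.

*Proof of (ii).* Construct $S_T$ with $\alpha=0$, and take $T$ so large that the right side of (8) is at most $\varepsilon'-\varepsilon$. Given $x,d,d'$, choose $y\in K$ satisfying (4). Then choose $y'\in S_T$ satisfying (8) for the pair $(y,d')$. We have $|x-y|+\varepsilon\le|x-y'|+\varepsilon'$, so the triangle inequality gives (4) for $y'$ and $\varepsilon'$. Let $N\to\infty$.

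For $r=\infty$, apply these conclusions with every finite $r$ and pass to the limit. ∎

### F. Proof of Theorem 2

Absorbing an additive disturbance of size $\rho'$ into $d$, we may assume $\rho'=0$. Let $\ell>0$ be a Lipschitz constant of $f$ in $x$. Fix $1\le k\le n$ and $\delta,\varepsilon>0$.

*Step 1: a periodic trajectory with large exponents.* Let $Y$ be the closure of
$$\{(x,D\phi(1,x,d),\phi(1,x,d)):x\in\mathcal R^0,\ d\in\mathcal D\}.$$
It is compact, and its matrices have uniformly bounded inverses. The sequences $(x_j,M_j)_{j\ge0}$ with $(x_j,M_j,x_{j+1})\in Y$ form a compact shift-invariant space. On this space, the maximal growth rate of $\mathcal M_l=\wedge^k(M_{l-1}\cdots M_0)$ is at least $\Lambda_k^0$.

For a continuous invertible matrix cocycle over a continuous map of a compact metric space, the maximal growth rate is the supremum of the top Lyapunov exponents of ergodic measures [20]. Choose an ergodic measure with top exponent $\lambda>\Lambda_k^0-\delta$, and pass to its invertible extension.

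Oseledets' theorem [21] gives a measurable invariant splitting $E_j\oplus F_j$ of $\wedge^k\mathbb R^n$ along almost every sequence. The least expansion $m_l$ of $\mathcal M_l$ on $E_0$ satisfies
$$l^{-1}\log m_l\to\lambda,\qquad\|\mathcal M_l|_{F_0}\|=o(m_l).$$
By Poincaré recurrence, we may fix such a sequence for which $(x_l,E_l)\to(x_0,E_0)$ along a subsequence of $l$.

For each such $l$, choose arcs $\xi_j:[0,1]\to\mathcal R^0$, $0\le j<l$, of (2) whose triples are within $\delta_l$ of $(x_j,M_j,x_{j+1})$. Put $\xi_l=\xi_0$ and
$$\Delta_j=\xi_{j+1}(0)-\xi_j(1),\qquad p(j+t)=\xi_j(t)+t\Delta_j\quad(0\le t\le1).$$
This defines an $l$-periodic solution of $\dot x=f(x,d)+w$, with periodic inputs and $|w|\le(1+\ell)\max_j|\Delta_j|$. Its transition matrices over unit intervals are $M_j+O(\delta_l+|\Delta_j|)$.

We have $|\Delta_j|\le2\delta_l$ for $j<l-1$, and $|\Delta_{l-1}|\le2\delta_l+|x_l-x_0|$. If $\delta_l\to0$ fast enough, then $\sup|w|\to0$, and the monodromy matrix is $M=B_lM_{l-1}\cdots M_0$ with $B_l\to I$.

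For large $l$, the map $\wedge^kM$ therefore preserves the cone $|u_{F_0}|\le|u_{E_0}|$ and multiplies $|u_{E_0}|$ there by at least $m_l/2$. Its spectral radius is at least $m_l/2$. Fix $l$ so large that $|w|\le\rho/2$ and
$$\lambda_1+\dots+\lambda_k\ge\Lambda_k^0-\delta,\tag{16}$$
where $e^{l\lambda_1}\ge\dots\ge e^{l\lambda_n}$ are the moduli of the eigenvalues of $M$.

The point $\xi_0(0)$ is reachable from some $x^*\in K$. Prefixing that arc gives an eventually periodic solution, again denoted $p$, with $p(0)=x^*$ and inputs $(d,w)$.

*Step 2: its tube is small.* Fix $\tau>0$ with $\ell\tau\le1/10$. Let $W_T$ be the set of states at time $\tau$ whose solutions under $(d,w)$ stay within $\bar\beta(t)$ of $p(t)$ on $[\tau,T]$. We claim that
$$\liminf_{T\to\infty}-\frac1T\log\operatorname{vol}W_T\ge\sum_i(\lambda_i+\alpha)^+-\delta.\tag{17}$$

Split $\mathbb R^n=E\oplus F$ into the spectral subspaces of $M$ with $\lambda_i>-\alpha$ and $\lambda_i\le-\alpha$. The claim is trivial if $E=0$. Otherwise choose norms for which the least expansion of $M$ on $E$ exceeds $\|M|_F\|$. Every matrix $M'$ close enough to $M$ is invertible and preserves the cone $|u_F|\le|u_E|$. It also satisfies
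$$|\det\pi_EM'(I+\Gamma)|\ge e^{-l\delta}|\det M|_E|$$
for all $\Gamma:E\to F$ with $\|\Gamma\|\le1$, where $\pi_E$ is the projection along $F$.

Let $g$ be the period map, centred at the periodic point. Cut off its nonlinear part outside a small ball, so that $Dg$ is everywhere this close to $M$. Differences of points in a slice $v+E$ then stay in the cone under iteration. Thus $\pi_Eg^J$ is injective on each slice, with Jacobian at least $(e^{-l\delta}|\det M|_E|)^J$.

Choose a time $t_0\ge\tau$ at the start of a period, so large that the cutoff does not affect $B(0,\bar\beta(t_0))$. Let $J=\lfloor(T-t_0)/l\rfloor$. The centred image of $W_T$ at time $t_0$ lies in this ball. It meets each slice in a set of volume at most
$$C\,\bar\beta(t_0+Jl)^{\dim E}\,(e^{-l\delta}|\det M|_E|)^{-J}.$$
The solution map from $\tau$ to $t_0$ changes volume by a bounded factor, and $\bar\beta(t)=e^{-\alpha t+o(t)}$. Integrating over the slices gives (17).

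*Step 3: each point serves few initial states.* For $y$ in $U=K\cap B(x^*,c)$, put
$$p_y(t)=p(t)+(1-t/\tau)^+(y-x^*).$$
This is a solution from $y$ with inputs $(d,w_y)$, where $|w_y-w|\le(\ell+1/\tau)|y-x^*|\le\rho/2$ for small $c$. After time $\tau$, we have $p_y=p$ and $w_y=w$. The set $U$ has positive volume.

Fix $s\in K$, and let $u_y(t)=\phi(t,s,(d,w_y))-p_y(t)$. Then
$$u_y(0)=s-y,\qquad\dot u_y=f(p_y+u_y,d)-f(p_y,d).$$
Hence $|\dot u_y-\dot u_{y'}|\le\ell|u_y-u_{y'}|+2\ell|y-y'|$. Gronwall's inequality gives
$$|u_y(\tau)-u_{y'}(\tau)|\ge\big(1-3(e^{\ell\tau}-1)\big)|y-y'|\ge\tfrac12|y-y'|.$$
If $s$ serves $(y,(d,w_y))$, then $p(\tau)+u_y(\tau)\in W_T$. The set of such $y$ thus has outer measure at most $2^n\operatorname{vol}W_T$. It follows that
$$s_a\ge\frac{\operatorname{vol}U}{2^n\operatorname{vol}W_T}.$$
By (16) and (17), $h_a^\rho\ge\Lambda_k^0+k\alpha-2\delta$. Let $\delta\to0$ and maximize over $k$, the case $k=0$ being trivial. ∎

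### G. Proof of Corollary 1

Each $\Lambda_k^\rho$ is nondecreasing in $\rho$, so all of them are continuous outside a countable set. At a common point of continuity, let $\rho'\uparrow\rho$ in Theorem 2 and apply (9). This proves (i).

In (ii), the two theorems give $H^0(\alpha)\le h_a^\rho\le H^\rho(\alpha)$. Also $\mathcal R^\rho=K$ for $\rho\le\rho_0$. For fixed $t$, the supremum in the definition of $\Lambda_k^\rho$ is therefore continuous at $\rho=0$, by Gronwall's inequality. As an infimum over $t$, $\Lambda_k^\rho$ is upper semicontinuous at $0$. Hence $H^\rho(\alpha)\to H^0(\alpha)$. ∎

### H. Proof of Theorem 3

*Proof of (i).* Let $a=1+\alpha$ and $M>a$. For $x=(y,z)\in\mathbb R^{n-1}\times\mathbb R$, consider
$$\dot y=-ay,\qquad\dot z=d_1z-z^3+d_2|y-d_3|^2,$$
with $d_1\in[-M,1]$, $d_2\in[0,1]$ and $d_3\in[-1,1]^{n-1}$. Every $\mathcal R^\rho$ is bounded.

The first $n-1$ rows of $D\phi$ form a matrix of norm $e^{-at}$, and the last row has norm at most $Ce^t$. Thus $\sigma_1\le Ce^t$ and $\sigma_2\le e^{-at}$. The growth $e^t$ occurs for $z=0$, $d_1=1$, $d_2=0$. Hence $H^\rho(\alpha)=a$. Since $h_a^\rho\ge h_a^0$, we now take $w=0$.

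Let $S$ be asymptotically approximating on $[0,T]$, with $T$ large. By comparing volumes, some $\bar y\in[-1,1]^{n-1}$ is at distance at least $\ell=c(\#S)^{-1/(n-1)}\le1$ from the $y$-component of every point of $S$. Put $T_1=aT/M$, $d_3(t)=e^{-at}\bar y$ and
$$(d_1,d_2)=\begin{cases}(-M,0),&0\le t<T_1,\\(0,1),&T_1\le t<T_1+1,\\(1,0),&t\ge T_1+1.\end{cases}$$
The solution from $(\bar y,0)$ has last coordinate identically zero. Let $z(t)$ be the last coordinate of the solution from a point of $S$ that serves it. Then $|z(t)|\le\bar\beta(t)$ and $|z(T_1)|\le e^{-aT}$.

On the middle interval, $\dot z\ge u-z^3$, where $u=e^{-2a(T_1+1)}\ell^2\le1$. Suppose that $u\ge4e^{-aT}$. Then $z(T_1)\ge-u/4$, and $\dot z\ge7u/8$ whenever $z\le u/2$. Hence $z(T_1+1)\ge u/2$. Afterwards $\dot z\ge(1-\bar\beta(t)^2)z$, so
$$\bar\beta(T)\ge z(T)\ge u\,e^{T-T_1-o(T)}.$$
This gives $u\le e^{-aT+T_1+o(T)}$, which also holds if $u<4e^{-aT}$. Therefore $\ell^2\le e^{-aT+(1+2a)T_1+o(T)}$, and
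$$h_a\ge\frac{n-1}2\,a\Big(1-\frac{1+2a}M\Big).$$
Take $M$ large.

*Proof of (ii).* Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $|\zeta'|\le2$. The disturbance selects a stretching or a shearing vector field,
$$\langle v,x\rangle v\qquad\text{or}\qquad\sigma\ell^{r+1}\zeta\Big(\frac{\langle v,x\rangle-m}{\ell}\Big)v^\perp,$$
with parameters $|v|=1$, $|\sigma|\le1$, $0\le\ell\le1/2$ and $m\in\mathbb R$. The second field is zero when $\ell=0$. Assumption 1 holds.

All Jacobians have norm and trace at most $1$, and constant stretching attains both growth rates. Hence $\Lambda_1=\Lambda_2=1$. This gives $H(0)=1$, and Theorem 1 gives the upper bound.

For the lower bound, let $T=2\tau+1$ be large, let $\delta=\bar\beta(0)e^{-\tau}$, and let $S$ be asymptotically approximating. Some ball $B(x^*,6\delta)\subset K$ contains $Q-1\le C\delta^2\#S$ points of $S$. Use the coordinates
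$$z=\langle v,x-x^*\rangle,\qquad y=\langle v^\perp,x-x^*\rangle.$$
For a small constant $c_0$, we can choose $v$ so that any two of these points at distance at least $\delta$ differ in $z$ by at least $c_0\delta/Q^2$. Indeed, each pair excludes a set of directions of measure $O(c_0/Q^2)$.

Order the points by $z$, and split them into groups at each gap of length at least $c_0\delta/Q^3$. Each group has diameter less than $\delta$. So one of the values $0$ and $4\delta$ is farther than $\delta$ from all its $y$-coordinates. Interpolating across the gaps gives $\psi:\mathbb R\to[0,4\delta]$ such that
$$|y-\psi(z)|>\delta\quad\text{on }S\cap B(x^*,6\delta).\tag{18}$$
Here $\psi$ is a sum of at most $Q$ rescaled copies of $\zeta$, of height $\pm4\delta$ and width $c_0\delta/Q^3$.

Put $\ell=c_0\bar\beta(0)/Q^3$, which is at most $1/2$ for small $c_0$. Suppose that $4Q\delta\le\ell^{r+1}$. Stretch along $v$ for time $\tau$, which gives each step of $\psi$ the width $\ell$. In the next unit of time, use the shears in turn to subtract $\psi(z)$ from $y$, where $z$ is the initial coordinate. Each step takes time $4\delta/\ell^{r+1}$, and we set $\sigma=0$ for any remaining time. Finally, stretch along $v^\perp$ for time $\tau$.

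Under this disturbance, a point serving the initial state $(z,y)=(0,\psi(0))$ must satisfy $|z|\le\delta$ and $|y-\psi(z)|\le\delta$. It then lies in $B(x^*,6\delta)$, contradicting (18). Hence $4Q\delta>\ell^{r+1}$, so $Q^{3r+4}\ge c/\delta$. Consequently
$$\#S\ge c\,\delta^{-2-1/(3r+4)},$$
and $h_a\ge1+1/(6r+8)$. ∎
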